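# Determinants and solution hulls of sparse interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the determinant range of a tridiagonal interval matrix, or the hull of a tridiagonal interval linear system, was recently shown to be NP-hard. We prove that off-diagonal intervals with zero in their interior are responsible. If there are none, the exact determinant range of a tridiagonal matrix can be computed in $O(n^2\log n)$ arithmetic operations. The same bound then holds for each component of the exact hull, for every regular matrix whose graph is a forest. For arbitrary intervals, we give a polynomial regularity test and fully polynomial approximation schemes whenever the blocks of the graph have bounded size. The scheme for the hull assumes regularity. In every other minor-closed class of graphs, these three tasks are NP-hard.

**Key words.** Interval determinant, interval hull, tridiagonal matrix, acyclic matrix, computational complexity.

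**AMS subject classifications.** 15A15, 65G40, 68Q17.

## 1. Introduction

Horáček, Hladík and Matějka [10] proved that interval determinants are NP-hard to approximate. They also found several classes with computable exact bounds, among them the tridiagonal H-matrices. They asked about general tridiagonal matrices and recalled the older question about tridiagonal linear systems [12]. Colbrook and Stepaniants [3] have since shown that both problems are NP-hard.

We show that both questions have a positive answer once the signs of the off-diagonal entries are known. This is the case, for example, under relative tolerances of at most 100%. The diagonal and the right-hand side may contain arbitrary intervals, and no diagonal dominance is needed. Under this sign condition, the following can be computed exactly in polynomial time:

- the determinant range of a tridiagonal matrix (Theorem 6.3);
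- the hull of a regular system whose graph is a forest (Theorem 6.6);
- the determinant bound nearest to zero for the matrix of such a system (Theorem 6.7).

The first result also covers every symmetric tridiagonal interval matrix. For tridiagonal systems whose sub- and superdiagonal intervals avoid zero, regularity can be dropped (Theorem 6.8).

The reason is geometric. The determinants in Cramer's rule generate a cone in $\mathbb R^3$. An entry of known sign adds at most two extreme rays to this cone, where one might expect their number to double.

We also determine in which minor-closed classes of sparsity patterns the inapproximability result of [10] remains true (Theorem 5.5). We begin with the hard patterns, continue with approximation schemes, and then turn to exact bounds.

## 2. Basic notation and definitions

Intervals and interval matrices are written in boldface, so that $\mathbf A=\{A:\underline A\le A\le\overline A\}$. All endpoints are rational. The width and magnitude of an interval are denoted by $\mathrm w(\mathbf a)$ and $\operatorname{mag}(\mathbf a)$. An $n\times n$ matrix $\mathbf A$ is *regular* if all its members are nonsingular. We write
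$$\det(\mathbf A)=\{\det A: A\in\mathbf A\}.$$
The solution set of $\mathbf Ax=\mathbf r$ consists of the solutions of all systems $Ax=r$ with $A\in\mathbf A$ and $r\in\mathbf r$. Its *hull* $(\mathbf x_1,\dots,\mathbf x_n)$ is the smallest box containing it. A *vertex realization* chooses an endpoint of every interval.

**Definition 2.1 (Sign-fixed matrix).** An interval $\mathbf a$ *changes sign* if $\underline a<0<\overline a$. A matrix is *sign-fixed* if none of its off-diagonal intervals changes sign.

**Definition 2.2 (Graph of a matrix).** The graph of $\mathbf A$ has vertices $1,\dots,n$. Distinct vertices $i,j$ are adjacent unless $\mathbf A_{ij}=\mathbf A_{ji}=[0,0]$. The matrix is *acyclic* if its graph is a forest. A *block* is a maximal 2-connected subgraph or a bridge.

For $0<\varepsilon<1$, we consider three tasks.

- **(R)** Decide whether $\mathbf A$ is regular.
- **(D)** Find an interval $\mathbf d$ with $\det(\mathbf A)\subseteq\mathbf d\subseteq[1-\varepsilon,1+\varepsilon]\cdot\det(\mathbf A)$.
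- **(H)** For regular $\mathbf A$, find an interval $\mathbf y$ with $\mathbf x_i\subseteq\mathbf y\subseteq\mathbf x_i+\varepsilon\,\mathrm w(\mathbf x_i)[-1,1]$.

Task (D) is the relative approximation of [10]. It also solves (R), because $0\in\mathbf d$ if and only if $0\in\det(\mathbf A)$. NP-hardness is meant with respect to polynomial-time Turing reductions.

Our algorithms first multiply the data by a common denominator. The endpoints are then integers of absolute value at most some $H\ge1$. We put $L=\lceil\log_2(2\,n!\,H^n)\rceil$. Every subdeterminant of a vertex realization of $(\mathbf A\mid\mathbf r)$ is an integer of absolute value at most $2^{L-1}$. For regular $\mathbf A$, the algorithms also negate one equation if necessary, so that $\det(\mathbf A)>0$.

For a tridiagonal matrix we write $a_j=A_{jj}$, $b_j=A_{j-1,j}$ and $c_j=A_{j,j-1}$. Its leading principal minors satisfy
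$$D_0=1,\qquad D_1=a_1,\qquad D_j=a_jD_{j-1}-b_jc_jD_{j-2}. \tag{2.1}$$

## 3. Earlier results

The determinant is affine in each entry, and a component of $A^{-1}r$ is linear-fractional in each entry. This gives a standard fact.

**Proposition 3.1.** *The endpoints of $\det(\mathbf A)$ are attained at vertex realizations. For regular $\mathbf A$, so are the endpoints of each $\mathbf x_i$.*

Task (R) is NP-hard in general [13], and so is (D) [10]. For tridiagonal matrices, (R) is solvable in linear time [2], and the determinant range is computable in polynomial time for tridiagonal H-matrices [10]. The hull is known to be polynomially computable for bidiagonal matrices and M-matrices; see the survey [9]. The general tridiagonal problems are listed as open in [8, 9, 10]. They were settled as follows.

**Theorem 3.2 (Colbrook and Stepaniants [3, Section 14]).** *Computing the exact determinant range of a tridiagonal interval matrix is NP-hard. So is computing the exact hull of a tridiagonal interval system. Both statements hold even for regular matrices.*

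Our algorithms use dynamic programming with pruned lists of states, which is a familiar technique. Approximate pruning goes back to Ibarra and Kim [11]. Wu and He [15] prune to the vertices of a convex hull for switched linear systems, and observe that a polynomial bound on the number of vertices yields a polynomial algorithm. The main work in Section 6 is to prove such bounds for interval matrices.

## 4. Approximations

Two families of graphs prevent approximation. The first one inherits its hardness from Theorem 3.2.

**Theorem 4.1 (Cycles).** *For each fixed $0<\varepsilon<1$, tasks (R), (D) and (H) are NP-hard for matrices whose graph is a subgraph of a cycle.*

*Proof.* Let $\mathbf T$ be tridiagonal of order $n\ge3$, with integer endpoints. By (2.1), replacing $(\mathbf b_j,\mathbf c_j)$ with $(\mathbf b_j\mathbf c_j,1)$ preserves its determinant range. Do so, and put $(-1)^n\theta$ in position $(1,n)$. The resulting matrix $\mathbf A_\theta$ satisfies
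$$\det(\mathbf A_\theta)=\det(\mathbf T)-\theta.$$
Thus (R) decides whether $\theta\in\det(\mathbf T)$. Binary search between $\det\underline T$ and $\pm2^L$ finds both integer endpoints. Hence (R) and (D) are NP-hard.

For (H), let $\theta$ be an integer with $G=\theta-\max\det(\mathbf T)\ge1$, starting from $\theta=2^L$. Then $\mathbf A_\theta$ is regular, and the solution of $A_\theta x=e_1$ has $x_n=(-1)^{n+1}/\det A_\theta$. Therefore $\operatorname{mag}(\mathbf x_n)=1/G$ and $\mathrm w(\mathbf x_n)\le1/G$.

An answer $\mathbf y$ to (H) gives a number $g=1/\operatorname{mag}(\mathbf y)$ with $G/2<g\le G$. If $g\le1$, then $G=1$. Otherwise, subtract $\lceil g\rceil-1$ from $\theta$. The new gap $G'$ satisfies $0\le G'-1\le(G-1)/2$. After $O(L)$ calls we know $\max\det(\mathbf T)$. Negating a row of $\mathbf T$ gives the minimum. ∎

The next proof embeds a weighted covariance in a determinant. The idea of reducing Partition to interval variance and covariance is due to Ferson et al. [6]. Recall that Partition asks whether positive integers $w_1,\dots,w_m$ can be split into two groups of equal sum, and that it is NP-complete [7]. We put $W=\sum_jw_j$.

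**Theorem 4.2 (Doubly bordered diagonal matrices).** *For each fixed $0<\varepsilon<1$, tasks (R), (D) and (H) are NP-hard for sign-fixed matrices with graph $K_{2,m}$.*

*Proof.* Let $\sigma_j,\tau_j$ range independently over $[1,3]$, let $\eta\ge0$, and put
$$A=\begin{pmatrix}0&0&-1&\cdots&-1\\0&-W-\eta&-\tau_1&\cdots&-\tau_m\\ w_1&w_1\sigma_1&1&&\\ \vdots&\vdots&&\ddots&\\ w_m&w_m\sigma_m&&&1\end{pmatrix}.$$
Eliminating the identity block gives $\det A=F-W\eta$, where
$$F=W\sum_jw_j\sigma_j\tau_j-\Big(\sum_jw_j\sigma_j\Big)\Big(\sum_jw_j\tau_j\Big)-W^2.$$
Adding a constant to all $\sigma_j$, or to all $\tau_j$, does not change $F$. So we may maximize it over $\sigma,\tau\in\{\pm1\}^m$. Put
$$P=\sum_{\sigma_j=\tau_j}w_j\sigma_j,\qquad Q=\sum_{\sigma_j\ne\tau_j}w_j\sigma_j,\qquad R=\sum_{\sigma_j\ne\tau_j}w_j.$$
Since $Q^2\le WR$,
$$F=-2WR-P^2+Q^2\le-WR-P^2.$$
Hence $\max F=0$ if a partition exists, and $\max F\le-1$ otherwise. Taking $\eta=0$ proves the claims for (R) and (D).

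For $\eta=1/(3W)$ the matrix is regular, and $Ax=e_2$ gives $x_2=W/(F-W\eta)$. If a partition exists, then $-3W\in\mathbf x_2$. Otherwise $\mathbf x_2\subseteq[-W,0]$, so every answer to (H) lies in $[-2W,W]$. ∎

## 5. Enclosures – graphs with bounded blocks

### 5.1. Cramer's rule along the blocks

A *rooted system* is a square real system $Mx=r$ with a distinguished index $v$. Its *state* is the vector $s=(p,q,h)$, where

- $p$ is the determinant of $M$ without row and column $v$, equal to $1$ if nothing remains;
- $q=\det M$;
- $h$ is the determinant of $M$ with column $v$ replaced by $r$.

We call $z=(p,q)$ the *pair* of the system. If $q\ne0$, then $x_v=h/q$.

**Lemma 5.1.**

(a) *Suppose that two rooted systems share only their common root. Pad their matrices and right-hand sides with zeros and add them. The state of the result is*
$$s*s'=(pp',\ qp'+pq',\ hp'+ph'). \tag{5.1}$$

(b) *Take disjoint systems with roots $v_1,\dots,v_t$ and states $(p_j,q_j,h_j)$. Add a new root $u$ with zero diagonal entry and zero right-hand side. Insert off-diagonal entries $A_{vw}$ for $v,w\in B=\{u,v_1,\dots,v_t\}$. The resulting state equals that of the following system on $B$. Row $u$ is unchanged, and row $v_j$ has diagonal entry $q_j$, off-diagonal entries $p_jA_{v_jw}$ and right-hand side $h_j$.*

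*Proof.* If $p\ne0$, eliminating the non-root variables leaves the equation $(q/p)x_v=h/p$ and extracts the factor $p$ from each of the three determinants. In (a), the reduced equations add. In (b), perform this elimination in each of the $t$ systems and absorb the factor $p_j$ into row $v_j$. Both assertions are polynomial identities, so they also hold when some of these factors vanish. ∎

For $t=1$, with $b=A_{uv_1}$ and $c=A_{v_1u}$, part (b) is the map
$$(p,q,h)\mapsto(q,\,-bcp,\,-bh). \tag{5.2}$$

Fix an index $i$. Make the graph connected by adding bridges with zero entries. The *top* of a block is its vertex nearest to $i$. We build the system recursively.

- The system of a vertex $v$ starts from the single equation $A_{vv}x_v=r_v$. The systems of the blocks with top $v$ are glued to it one at a time by (a).
- The system of a block is obtained by (b) from the systems of its vertices other than the top.

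The system of $i$ is $Ax=r$. This construction is described by an *elimination tree* with $n$ leaves, at most $n-1$ block nodes and at most $n-1$ gluing nodes. Each entry is introduced at exactly one node.

Both operations are linear in the state of each child, and the resulting pair depends only on the pairs of the children. Consequently, if all entries outside the subtree of a node $\nu$ are fixed, then
$$\det A=d(s),\qquad x_i=f(s)/d(s)\quad\text{when }d(s)\ne0. \tag{5.3}$$
Here $s$ is the state at $\nu$, the functions $f$ and $d$ are linear, and $d$ depends only on the pair.

Our algorithms process this tree from the leaves upwards. The *candidates* at a node are obtained by combining the lists of its children with all endpoint choices for the entries introduced there. A subset of the candidates is kept as the list of the node.

Every stored vector comes from a vertex realization of its subtree, so it has $O(L)$ bits. If the blocks have bounded size and the lists have polynomial length, there are polynomially many candidates.

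### 5.2. Determinants

**Theorem 5.2.** *Fix $k$. For matrices whose blocks have at most $k$ vertices, (D) is solvable in time polynomial in the input length and $1/\varepsilon$. In particular, (R) is solvable in polynomial time.*

*Proof.* We store only pairs. Let $\delta=\varepsilon/(6n)$. Group the nonzero candidates by quadrant and by the integer $j$ for which
$$(1+\delta)^j\le\|z\|_1<(1+\delta)^{j+1}.$$
From each group, keep one candidate of smallest and one of largest polar angle. Also keep the zero vector if it occurs. The list has length $O(L/\delta)$.

The ray through a nonzero candidate meets the segment between the two representatives of its group. The norm $\|\cdot\|_1$ is linear on a quadrant. Thus every candidate equals $\mu z'$, with $z'$ in the convex hull of the list and $(1+\delta)^{-1}\le\mu\le1+\delta$. The same follows for convex combinations of candidates.

By multilinearity and induction, the pair of every vertex realization has this form at the root, with $(1+\delta)^{-3n}\le\mu\le(1+\delta)^{3n}$. Note that $(1+\delta)^{3n}\le e^{\varepsilon/2}\le1+\varepsilon$. Let $\mathbf J$ be the interval spanned by the coordinates $q$ in the root list. Then
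$$\mathbf J\subseteq\det(\mathbf A)\subseteq[(1+\varepsilon)^{-1},1+\varepsilon]\cdot\mathbf J.$$
The last interval solves (D). ∎

### 5.3. Linear systems

We need a simple planar version of the kernels of Agarwal, Har-Peled and Varadarajan [1].

**Lemma 5.3.** *Let $P$ be a finite set of rational points in a plane, and let $0<\delta<1$. In polynomial time one can find $Q\subseteq P$ of size $O(\delta^{-2})$ such that every affine function $g$ satisfies*
$$\max_Qg\ge\max_Pg-\tfrac\delta2\big(\max_Pg-\min_Pg\big).$$

*Proof.* If $P$ is collinear, keep its ends. Otherwise, choose a triangle $y_0y_1y_2$ of largest area with vertices in $P$. Each point of $P$ is $y_0+\lambda_1(y_1-y_0)+\lambda_2(y_2-y_0)$ with $|\lambda_1|,|\lambda_2|\le1$. Divide this square of coordinates into cells of side $\delta/4$, and keep one point from each occupied cell. Within a cell, $g$ varies by at most $\frac\delta2(\max_Pg-\min_Pg)$. ∎

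**Theorem 5.4.** *Fix $k$. For regular matrices whose blocks have at most $k$ vertices, (H) is solvable in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(12n)$ and $\omega=\mathrm w(\mathbf x_i)$. Let $V$ be the set of candidates at a node. By (5.3) and regularity, their pairs lie in an open half-plane.

Let $z_0,z_1$ be two of these pairs with extreme directions. If they are independent, write each pair as $\xi z_0+\eta z_1$ with $\xi,\eta\ge0$, and define
$$d_j=2^j\xi+\eta,\qquad -L\le j\le L.$$
If they are parallel, use a single linear function $d_0$ of the pair that is positive on $V$. For each $j$, apply Lemma 5.3 to the planar set $\{s/d_j(s):s\in V\}$. Keep a candidate for every selected point. The list has length $O(L/\delta^2)$.

Fix any vertex realization outside the subtree, and take $f,d$ from (5.3). We claim that passing from $V$ to the list lowers the maximum of $f/d$ by at most $\delta\omega$.

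The values $d(z_0)$ and $d(z_1)$ are determinants of vertex realizations, so they lie in $[1,2^L]$. After multiplying $f$ and $d$ by the same positive number, we therefore have $d_j\le d\le2d_j$ on $V$ for some $j$. Let $\lambda=\max_Vf/d$ and $g=f-\lambda d$. All values of $f/d$ on $V$ belong to $\mathbf x_i$. Hence
$$g\Big(\frac{s}{d_j(s)}\Big)=\Big(\frac{f(s)}{d(s)}-\lambda\Big)\frac{d(s)}{d_j(s)}\in[-2\omega,0],$$
and the value $0$ is attained. Some kept state gives a value of at least $-\delta\omega$. Since $d/d_j\ge1$, this state has $f/d\ge\lambda-\delta\omega$, as claimed.

Now start with a vertex realization maximizing $x_i$, and visit the nodes from the leaves upwards. When a node is visited, the states of its children are in their lists, so its own state is a candidate. Replace the realization of its subtree by one that gives the best kept state. The total loss is at most $3n\delta\omega=\varepsilon\omega/4$. The argument for the minimum is the same.

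Thus the interval $\mathbf J\subseteq\mathbf x_i$ spanned by the ratios $h/q$ in the root list misses at most $\varepsilon\omega/4$ at each end. In particular, $\omega/2\le\mathrm w(\mathbf J)\le\omega$. The interval $\mathbf J+\frac\varepsilon2\mathrm w(\mathbf J)[-1,1]$ solves (H). ∎

### 5.4. Classification of patterns

**Theorem 5.5.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider interval matrices whose graph belongs to $\mathcal G$.*

1. *If the blocks of graphs in $\mathcal G$ have bounded size, then (R) is solvable in polynomial time, and (D) and (H) have fully polynomial approximation schemes.*
2. *Otherwise, (R), (D) and (H) are NP-hard for every fixed $0<\varepsilon<1$.*

*Proof.* The first part consists of Theorems 5.2 and 5.4. For every $m$, each sufficiently large 2-connected graph has the cycle of length $m$ or $K_{2,m}$ as a minor [5, Proposition 9.4.2]. So a minor-closed class with unbounded blocks contains all cycles or all graphs $K_{2,m}$. Apply Theorem 4.1 or Theorem 4.2. ∎

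## 6. Exact bounds – special cases

### 6.1. The effect of one interval

All cones below are finitely generated. A cone is *pointed* if it contains no line. A pointed cone is generated by its extreme rays. Each extreme ray is *exposed* by a linear function that vanishes on it and is positive on the rest of the cone.

An *elementary step* is one of the following families of linear maps of $\mathbb R^3$:

- multiplying one coordinate by $t$, where $t$ ranges over an interval not containing zero;
- adding $t$ times one coordinate to another, where $t$ ranges over any interval.

Applying a step to a cone means taking the cone generated by all its images.

**Lemma 6.1.** *Suppose that an elementary step turns a cone $C\subseteq\mathbb R^3$ into a pointed cone $C'$. Then $C$ is pointed, and $C'$ has at most two more extreme rays than $C$.*

*Proof.* Let $T_0,T_1$ be the maps at the endpoints of the interval. They are invertible, and $C'=T_0C+T_1C$. Replace $C$ by $T_0C$ and put $T=T_1T_0^{-1}$. Then $C'=C+TC$, so $C$ is pointed. For both kinds of step,
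$$Tv=v+\phi(v)w,\qquad 1+\phi(w)>0,$$
with a vector $w\ne0$ and a linear function $\phi$.

Each extreme ray of $C'$ is spanned by $v$ or $Tv$, where $v$ spans an extreme ray of $C$. Call the ray of $v$ *split* if $v$ and $Tv$ span two different extreme rays of $C'$. It suffices to show that at most two rays are split.

For a split ray, let $g$ expose $v$ and let $g'$ expose $Tv$ in $C'$. From $g(Tv)>0=g(v)$ and $g'(v)>0=g'(Tv)$ we get
$$\phi(v)g(w)>0,\qquad \phi(v)g'(w)<0.$$
Both $g$ and $g'\circ T$ expose $v$ in $C$. Their values at $w$ have opposite signs, because $g'(Tw)=(1+\phi(w))g'(w)$. Hence a positive combination of them exposes $v$ in $C$ and vanishes at $w$.

Suppose that $v_1,v_2,v_3$ span different split rays, and let $g_1,g_2,g_3$ be the functions just constructed. There is a relation $\sum_j\alpha_jv_j\in\mathbb Rw$ with $\alpha\ne0$. Applying $g_1$ gives $\operatorname{sgn}\alpha_2=-\operatorname{sgn}\alpha_3$. Applying $g_2$ and $g_3$ gives the same for the other two pairs of indices. This forces $\alpha=0$, a contradiction. ∎

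The inequality $1+\phi(w)>0$ fails when the multiplier in a scaling step changes sign. Multipliers with an endpoint equal to zero will be handled by a limit.

**Lemma 6.2.** *Let $v_j(\tau)\to v_j$ as $\tau\downarrow0$, for finitely many $j$, and suppose that a linear function $d$ is positive on all $v_j$. If the cone generated by the $v_j(\tau)$ has at most $m$ extreme rays for all small $\tau>0$, then so does the cone generated by the $v_j$.*

*Proof.* Normalize the vectors to $d=1$. Along a sequence $\tau\downarrow0$, one fixed set of at most $m$ indices gives points whose convex hull contains all the others. This containment passes to the limit. ∎

### 6.2. Tridiagonal matrices

**Theorem 6.3.** *The exact determinant range of a sign-fixed tridiagonal interval matrix, regular or not, can be computed with $O(n^2\log n)$ arithmetic operations and comparisons, and in polynomial time. The same holds for the determinant range over the symmetric members of any symmetric tridiagonal interval matrix.*

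*Proof.* In both cases, the numbers $a_j$ and $\beta_j=b_jc_j$ range independently over intervals, and the interval of $\beta_j$ does not change sign. In the symmetric case this is because $\beta_j=b_j^2$.

Let $P_j$ be the convex hull of all attainable points $(D_{j-1},D_j)$. By (2.1), it is the convex hull of the points
$$(q,\ a_jq-\beta_jp),$$
where $(p,q)$ is a vertex of $P_{j-1}$ and $a_j,\beta_j$ take endpoint values.

First suppose that no interval of a $\beta_j$ contains zero. Consider the pointed cones generated by $P_j\times\{1\}$. To pass from one to the next, exchange the first two coordinates, multiply the second by $-\beta_j$, and add $a_j$ times the first to the second. These are an invertible map and two elementary steps. By Lemma 6.1, $P_j$ has at most $4j$ vertices. In general, shift the intervals of the $\beta_j$ away from zero by $\tau$ and apply Lemma 6.2.

Thus each $P_j$ is found by a planar convex hull computation on $O(j)$ points, in $O(j\log j)$ operations. The coordinates are minors with $O(L)$ bits. The determinant range is the projection of $P_n$ to the second coordinate. ∎

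**Example 6.4.** Let $n=4$, $\mathbf a_j=[0,1]$ and $b_j=c_j=1$. The polygon $P_2$ has vertices $(0,-1),(1,-1),(1,0)$, and $P_3$ has vertices $(-1,0),(-1,-2),(0,-1)$. One more step gives $\det(\mathbf A)=[-1,1]$. Evaluating (2.1) in interval arithmetic gives $[-2,1]$.

### 6.3. Acyclic linear systems

On a tree we must also control the gluing operation (5.1).

**Lemma 6.5.** *Let $C,C'\subseteq\mathbb R^3$ be nonzero pointed cones with $m$ and $m'$ extreme rays. Suppose that some linear function is positive on $s*s'$ for all nonzero $s\in C$ and $s'\in C'$. Then the cone $C''$ generated by these products has at most $m+m'+2$ extreme rays.*

*Proof.* If $p=p'=0$, then $s*s'=0$. Hence one of the cones, say $C'$, contains no nonzero vector with first coordinate zero. After negating both cones if necessary, $C'$ is generated by $\{1\}\times K'$, where $K'$ is a polygon with $m'$ vertices.

Normalize the extreme generators of $C$ to the forms $(1,y)$, $-(1,y)$ and $(0,y)$. Let there be $m_+$, $m_-$ and $m_0$ of these. Let $K_+$ and $K_-$ be the convex hulls of the points $y$ of the first and second kind. We have
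$$\pm(1,y)*(1,y')=\pm(1,y+y'),\qquad (0,y)*(1,y')=(0,y).$$
So at most $m_0$ extreme rays of $C''$ have first coordinate zero.

Consider any other extreme ray, spanned by $\pm(1,y^*)$. Write an exposing function as $(p,y)\mapsto\pm(\gamma_0p+\langle\gamma,y\rangle)$, with the same sign. Then $y^*$ is the unique minimizer of $\langle\gamma,\cdot\rangle$ on the Minkowski sum $K_\pm+K'$. The possible vectors $\gamma$ form a nonempty open set, since $\gamma_0=-\langle\gamma,y^*\rangle$ and the remaining conditions are finitely many strict inequalities.

If $m_+$ and $m_-$ are both positive, then $C$ contains a nonzero vector $(0,y_0)$. This vector also belongs to $C''$, so $\pm\langle\gamma,y_0\rangle>0$. Thus $\gamma$ determines the sign of the ray.

Cut the circle of directions $\gamma$ at the inner edge normals of $K_+$, $K_-$ and $K'$, counting two normals for a segment and none for a point. Also cut it at the two directions orthogonal to $y_0$, or at any two directions if only one sign occurs. There are at most $m_++m_-+m'+2$ open arcs.

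On each arc, the sign and the minimizers on the three polygons are constant. Hence each arc accounts for at most one extreme ray. By openness, every extreme ray with nonzero first coordinate is accounted for by some arc. ∎

**Theorem 6.6.** *Let $\mathbf A$ be regular, acyclic and sign-fixed, and let $\mathbf r$ be any interval vector. Each component of the exact hull of $\mathbf Ax=\mathbf r$ can be computed with $O(n^2\log n)$ arithmetic operations and comparisons, and in polynomial time.*

*Proof.* Use the elimination tree rooted at $i$. For a node $\nu$, let $C_\nu$ be the cone generated by the states of all vertex realizations of its subtree. Let $\ell_\nu$ be the number of leaves in that subtree.

Fix the entries outside the subtree at their lower endpoints. Then (5.3) gives a linear function $d_\nu$ that is positive on all generators of $C_\nu$. So $C_\nu$ is pointed. By bilinearity, Lemma 6.5 applies at every gluing node.

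We claim that $C_\nu$ has at most $10\ell_\nu$ extreme rays. Shift the intervals on the edges of the tree away from zero by a small $\tau$. This preserves regularity, so by Lemma 6.2 we may assume that these intervals avoid zero.

A leaf has at most four extreme rays. At a block node, dividing the image in (5.2) by $|b|$ gives
$$\big(q/|b|,\ -\operatorname{sgn}(b)\,cp,\ -\operatorname{sgn}(b)\,h\big).$$
The sign of $b$ is constant, so this is a fixed invertible map followed by two elementary steps. By Lemma 6.1, it adds at most four extreme rays. By Lemma 6.5, a gluing node adds at most two to the sum for its children. The subtree has at most $\ell_\nu$ block nodes and exactly $\ell_\nu-1$ gluing nodes. This proves the claim.

The algorithm keeps one candidate on each extreme ray of $C_\nu$. The candidates generate $C_\nu$ by multilinearity. The extreme ones are found from the planar convex hull of the points $s/d_\nu(s)$, and $d_\nu$ is computed in $O(n)$ operations.

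A block node has $O(n)$ candidates. A gluing node with children $\nu',\nu''$ has $O(\ell_{\nu'}\ell_{\nu''})$ candidates, and the products $\ell_{\nu'}\ell_{\nu''}$ sum to $\binom n2$. The total cost is therefore $O(n^2\log n)$.

At the root, $q>0$ on all generators. The minimum and maximum of $h/q$ are attained on extreme rays. By Proposition 3.1, they are the endpoints of $\mathbf x_i$. ∎

The regularity assumption can be checked in polynomial time by Theorem 5.2. Taking $\mathbf r=e_j$ gives the exact range of every entry of $A^{-1}$.

### 6.4. Determinants of acyclic matrices

**Theorem 6.7.** *If $\mathbf A$ is regular, acyclic and sign-fixed, then $\min_{A\in\mathbf A}|\det A|$ can be computed with $O(n^2\log n)$ arithmetic operations and comparisons, and in polynomial time.*

*Proof.* Let $Z_\nu$ be the set of pairs of vertex realizations at $\nu$. Consider the cone generated by $(0,0,-1)$ and the vectors $(z,1)$ with $z\in Z_\nu$. It is pointed, because $(z,h)\mapsto2d_\nu(z)-h$ is positive on its generators. Call $z$ *essential* if $(z,1)$ spans an extreme ray.

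Each member of $Z_\nu$ is a nonnegative combination of essential pairs with coefficient sum at least one. Such representations are preserved by linear and bilinear maps. Hence it suffices to keep the essential pairs at every node, and one of them minimizes $q>0$ at the root.

A leaf has at most two essential pairs. A block node acts by $(p,q)\mapsto(q,-bcp)$, and adds at most two by Lemmas 6.1 and 6.2. We show that gluing lists of lengths $m$ and $m'$ gives at most $m+m'-1$ essential pairs. The argument uses the monotonicity principle of Topkis [14].

Put
$$\Phi(z,z',z'')=qp'p''+pq'p''+pp'q''.$$
Every linear function of the pair $z*z'$ equals $\Phi(z,z',z'')$ for some $z''$. An exposing function shows that each essential pair of the parent is the unique minimizer on $Z_\nu$ of a linear function that is positive on $Z_\nu$. Choose one corresponding vector $z''$ for each essential pair.

The two lists and the set of chosen vectors each lie in an open half-plane, and each consists of pairwise nonparallel vectors. Order each of these three sets by declaring $z_1<z_2$ when $\det(z_1,z_2)>0$. The function $\Phi$ is positive on their product, and
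$$\begin{aligned}&\Phi(z_1,z_1',z'')\Phi(z_2,z_2',z'')-\Phi(z_1,z_2',z'')\Phi(z_2,z_1',z'')\\&\qquad=-(p'')^2\det(z_1,z_2)\det(z_1',z_2').\end{aligned}$$
Since $\Phi$ is symmetric, $\log\Phi$ has nonpositive mixed differences in every two arguments. Summing such differences gives
$$\Phi(X\wedge Y)\,\Phi(X\vee Y)\le\Phi(X)\,\Phi(Y)$$
for all triples $X,Y$, where $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

Suppose that $(z_1,z_1')$ minimizes $\Phi$ for $z_1''$, and $(z_2,z_2')$ minimizes it for $z_2''\ge z_1''$. By the inequality, their componentwise minimum is a minimizer for $z_1''$. Hence each $z''$ has a least minimizer, and this minimizer is nondecreasing in $z''$. Different essential pairs of the parent have different least minimizers. These form a chain in an $m\times m'$ grid, so there are at most $m+m'-1$ of them.

All lists therefore have length at most $4\ell_\nu$. The operation count is the same as in Theorem 6.6. ∎

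If $t$ off-diagonal intervals change sign, split each of them at zero. Theorems 6.3, 6.6 and 6.7 then give algorithms with $O(2^tn^2\log n)$ operations.

### 6.5. Tridiagonal systems without regularity

**Theorem 6.8.** *Let $\mathbf A$ be tridiagonal, and suppose that no $\mathbf b_j$ or $\mathbf c_j$ contains zero. In polynomial time one can decide whether $\mathbf Ax=\mathbf r$ has a solution and compute the exact, possibly unbounded, hull.*

*Proof.* The case $n=1$ is trivial. For a fixed realization and $j<n$, a point $(x_j,x_{j+1})$ extends to a solution of the first $j$ equations exactly when
$$\alpha_jx_j+\beta_jx_{j+1}-\gamma_j=0. \tag{6.1}$$
Here $(\alpha_1,\beta_1,\gamma_1)=(a_1,b_2,r_1)$. Solving equation $j$ for $x_{j-1}$ gives
$$(\alpha_j,\beta_j,\gamma_j)=c_j\,(a_j\alpha'-\beta_{j-1},\ b_{j+1}\alpha',\ r_j\alpha'-\gamma_{j-1}),\qquad\alpha'=\alpha_{j-1}/c_j.$$
These vectors are nonzero, because the recursion is invertible.

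Up to the positive factor $|c_j|$, the recursion consists of a fixed invertible map and four elementary steps, with parameters $1/c_j$, $a_j$, $r_j$ and $b_{j+1}$. If the cone generated by the vectors at stage $j$ is pointed, it has at most $8j$ extreme rays by Lemma 6.1.

Otherwise, let its largest linear subspace have dimension $e\ge1$. An irredundant generating set has at most $2e$ members in this subspace, since they form a positive basis of it [4]. The remaining members generate the pointed quotient cone irredundantly, so there are at most $3-e$ of them. The whole set has at most six members.

We can therefore maintain generating lists of length $O(n)$, consisting of vectors of vertex realizations. Redundant candidates are removed by linear programming.

The set of realizations is connected. Hence (6.1) holds for some realization exactly when its left side is nonpositive for one listed vector and nonnegative for one listed vector. Treat the last $n-j$ equations in the same way, starting from the other end.

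The two groups of equations have no common entries and share only the variables $x_j,x_{j+1}$. So the projection of the solution set to these variables is a union of $O(n^4)$ polyhedra, each given by four inequalities. Linear programming finds all the required bounds. ∎

### 6.6. Limits of exact computation

Theorem 6.3 does not extend from paths to all trees, unless P = NP.

**Proposition 6.9.** *Computing $\max_{A\in\mathbf A}|\det A|$ is NP-hard for regular matrices whose graph is a star and whose off-diagonal entries are point intervals.*

*Proof.* Take an instance of Partition and put $t_j=w_j/W$. In polynomial time, compute rationals $\rho_j$ with
$$|\ln\rho_j+t_j|\le\frac1{64mW^2}.$$
Then $0<\rho_j<1$. Put $\gamma_j=t_j\rho_j/(1-\rho_j)$, and define a matrix with indices $0,\dots,m$ by
$$A_{00}=\tfrac12-\sum_j\gamma_j,\qquad A_{0j}=\gamma_j,\qquad A_{j0}=-1,\qquad\mathbf A_{jj}=[\rho_j,1].$$
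All other entries are zero. If $A_{jj}=\rho_j$ for $j\in S$ and $A_{jj}=1$ otherwise, then
$$\det A=t\prod_{j\in S}\rho_j,\qquad t=\tfrac12+\sum_{j\in S}t_j\in[\tfrac12,\tfrac32].$$
So the matrix is regular, and $\ln\det A$ differs from $\ln t-t+\frac12$ by at most $1/(64W^2)$.

If a partition exists, $t=1$ is attained, and $\max\ln\det A\ge-\frac12-\frac1{64W^2}$. Otherwise $|t-1|\ge1/(2W)$ for every $S$. On $(0,2]$, differentiation shows that $\ln t-t\le-1-(t-1)^2/4$. Hence $\max\ln\det A\le-\frac12-\frac3{64W^2}$. The two cases can be distinguished in polynomial time from the exact maximum. ∎

The bandwidth cannot be increased either.

**Proposition 6.10.** *Computing the exact determinant range and computing the exact hull are NP-hard for regular sign-fixed pentadiagonal matrices whose blocks are triangles.*

*Proof.* Take a regular tridiagonal system. For each $j<n$, add a variable $y_j$ and the equation $y_j-x_j-x_{j+1}=0$. Subtract $K$ times this equation from equations $j$ and $j+1$, where $K$ exceeds the magnitude of every original entry.

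These operations preserve the determinant and the components $x_j$ of the solution. They only shift the original intervals, and they make the original sub- and superdiagonal intervals positive. In the order $x_1,y_1,x_2,y_2,\dots$, the matrix is pentadiagonal and its graph is a chain of triangles. Apply Theorem 3.2. ∎

## 7. Comparison of classes

The table collects the results. The hull column refers to regular matrices. P means polynomial time, FPTAS means a fully polynomial approximation scheme, and "hard" means NP-hard.

| Class | (R) | Exact determinant range | Exact hull | (D), (H) |
|---|---|---|---|---|
| Tridiagonal, sign-fixed | P [2] | P | P | P |
| Tridiagonal | P [2] | hard [3] | hard [3] | FPTAS |
| Acyclic, sign-fixed | P | hard | P | FPTAS |
| Blocks of size at most $k$, fixed $k\ge3$, sign-fixed or not | P | hard | hard | FPTAS |
| Graph $K_{2,m}$, sign-fixed or not | hard | hard | hard | hard |
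| Subgraphs of cycles, arbitrary intervals | hard | hard | hard | hard |

The third row contrasts with the Cramer's rule method of [10], which encloses a determinant by solving linear systems. For regular sign-fixed acyclic matrices, the hull is computable exactly while one bound of the determinant remains NP-hard.

## 8. Conclusion

For sign-fixed matrices, the tridiagonal determinant problem is polynomially solvable, and so is the hull problem for all regular acyclic systems. For arbitrary intervals and minor-closed classes of graphs, bounded block size separates the tractable cases of regularity testing and approximation from the NP-hard ones.

Two questions remain open. The reduction for cycles allows intervals that change sign, so it does not settle sign-fixed periodic tridiagonal matrices. Also, our hull algorithms treat all entries as independent. They do not compute the hull of the symmetric solution set of a tridiagonal system.

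## References

[1] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51:606–635, 2004.

[2] I. Bar-On, B. Codenotti, and M. Leoncini. Checking robust nonsingularity of tridiagonal matrices in linear time. *BIT*, 36:206–220, 1996.

[3] M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

[4] C. Davis. Theory of positive linear dependence. *Amer. J. Math.*, 76:733–746, 1954.

[5] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[6] S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, and M. Aviles. Exact bounds on finite populations of interval data. *Reliab. Comput.*, 11:207–233, 2005.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] M. Hladík. An overview of polynomially computable characteristics of special interval matrices. arXiv:1711.08732, 2017.

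[9] J. Horáček, M. Hladík, and M. Černý. Interval linear algebra and computational complexity. In *Applied and Computational Matrix Analysis*, pages 37–66. Springer, 2017.

[10] J. Horáček, M. Hladík, and J. Matějka. Determinants of interval matrices. arXiv:1809.03736, 2018.

[11] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22:463–468, 1975.

[12] V. Kreinovich, A. Lakeyev, J. Rohn, and P. Kahl. *Computational Complexity and Feasibility of Data Processing and Interval Computations*. Kluwer, 1998.

[13] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 6:1–9, 1993.

[14] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26:305–321, 1978.

[15] Z. Wu and Q. He. Optimal switching sequence for switched linear systems. arXiv:1805.04677, 2018.
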